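\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\renewcommand{\theclaim}{\Alph{claim}}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\arc}{\rightsquigarrow}

\title{On the dynamic width of graph coloring\\ with many colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
If a graph $G$ is not $q$-colorable, let $W_q(G)$ be the least $k$ for which
the $k$-consistency test detects this. Equivalently, it is the least number of
variables in an existential-positive sentence that holds in $G$ and fails in
$K_q$. The \emph{dynamic width} $W_q(n)$ is the largest value of $W_q(G)$ over
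such graphs with $n$ vertices. Atserias, Dawar, and Verbitsky proved that
$W_3(n)$ grows linearly and does not exceed $\frac34n+1$. With $q$ colors, their
argument saves a fraction $1/(q+1)$ of the trivial bound~$n$.

We ask what fraction can be saved in the worst case, and show that it is
$1/\sqrt q$ up to logarithmic factors. For every sufficiently large $q$, and
all $n$ sufficiently large in terms of $q$,
$$
\Bigl(1-\frac{100\ln q}{\sqrt q}\Bigr)n\ \le\ W_q(n)\ \le\
\Bigl(1-\frac{1}{2\sqrt q\,\log_2^7q}\Bigr)n .
$$

We also show that the square root does not extend to all constraint
satisfaction problems with $q$ values and binary constraints. For the hardest
of these, the fraction saved is $1/q$ up to a logarithmic factor.
\end{abstract}

\section{Introduction}

\paragraph{Width and dynamic width.}

The $k$-consistency test tries to refute the $q$-colorability of a graph $G$ by
reasoning about at most $k$ vertices at a time. If $G$ is not $q$-colorable,
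the least $k$ for which the test succeeds is called the \emph{width} of $G$ and
is denoted by $W_q(G)$. This number has several other descriptions
\cite{FederV98,KolaitisV95,KolaitisV00}. It is the number of variables needed
to tell $G$ from $K_q$ in existential-positive logic, and the number of pebbles
that Spoiler needs in the existential pebble game on these two graphs. It also
exceeds by one the least treewidth of a non-$q$-colorable graph admitting a
homomorphism to~$G$.

Atserias, Dawar, and Verbitsky \cite{AtseriasDV13} proposed to study the
\emph{dynamic width}, which for $q$-colorability is the function
$$
W_q(n)=\max\{W_q(G): G\text{ has $n$ vertices and is not $q$-colorable}\}.
$$
They proved that $W_3(n)=\Omega(n)$. They also noticed that a constant fraction
of the trivial bound $n$ can always be saved, namely $W_3(n)\le\frac34n+1$. The
reason is that Spoiler can deal with a whole independent set using a single
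pebble. The same argument applies to any number of colors and gives
\begin{equation}\label{eq:old}
W_q(n)\le\Bigl(1-\frac1{q+1}\Bigr)n+1 .
\end{equation}

\paragraph{How much can be saved?}

The saving in \eqref{eq:old} vanishes as $q$ grows. Is this a defect of the
argument, so that, say, $0.99\,n$ pebbles suffice for every fixed $q$ and large
$n$? If not, is an independent set essentially all that Spoiler can save? We
show that both answers are negative and determine the exponent of the saving.

\begin{theorem}\label{thm:main}
For every sufficiently large $q$, and all $n$ sufficiently large in terms
of~$q$,
$$
\Bigl(1-\frac{100\ln q}{\sqrt q}\Bigr)n\ \le\ W_q(n)\ \le\
\Bigl(1-\frac{1}{2\sqrt q\,\log_2^7q}\Bigr)n .
$$
\end{theorem}

The two bounds are proved in Sections \ref{s:lower} and \ref{s:upper}. They
leave a polylogarithmic gap in the saving, and they say nothing new about small
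values of $q$. In Section \ref{s:binary} we compare $K_q$ with other templates
having $q$ elements and relations of arity at most two. For the hardest of
them the saving is $q^{-1+o(1)}$. Hence the upper bound has to use the special
form of coloring constraints.

\paragraph{Where the square root comes from.}

The lower bound encodes the pigeonhole principle. Each pigeon is a vertex, and
each hole is a clique of pigeons competing for one color. We give every pigeon
$r$ holes and every hole $r$ candidates, and Duplicator is able to place all
but an $O(\log r/r)$ fraction of the pigeons. To avoid unintended conflicts, we
require that the candidates for a hole have no other color in common. This
takes about $r^2$ colors.

The upper bound shows that this cost cannot be avoided by any other
construction. Think of a colored vertex $y$ as occupying a hole, whose
candidates are the neighbors that could take the color of $y$ if $y$ gave it
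up. Suppose that Duplicator survives when the number of unpebbled vertices is
much smaller than $n/\sqrt q$. We prove that many holes then have two
non-adjacent candidates. Moving both into the hole evicts one vertex and
vacates two holes. We accumulate this gain until the entire graph can be
colored.

\paragraph{Related work: Linear and near-maximal lower bounds.}

Besides \cite{AtseriasDV13}, linear width lower bounds are known for coloring
sparse random graphs \cite{BeameCMM05} and for approximate graph coloring
\cite{AtseriasD22,CiardoZ24}. We are not aware of an earlier lower bound for
$W_q(n)/n$ that tends to 1 with $q$, or of an upper bound that improves the
exponent of the saving in \eqref{eq:old}. Bounds of the form
$(1-\varepsilon)n$ are known for the resolution width of $k$-CNFs, by the work
of Beck and Impagliazzo \cite{BeckI13} and of Bonacina and Talebanfard
\cite{BonacinaT16}. There $\varepsilon$ is made small by increasing the arity
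of the constraints.

Lauria and Nordstr\"om \cite{LauriaN17} obtained hard coloring instances from
the pigeonhole principle on bounded-degree expanders, and we start from the
same principle. Their reduction adds a gadget for every pair of competing
pigeons, so the pigeons form a small part of the graph. Ours adds only $q$
vertices. Duplicator's strategy is the dynamic matching strategy of Feldman,
Friedman, and Pippenger \cite{FeldmanFP88}, with separate expansion
requirements for small and large sets as in Haxell \cite{Haxell01}. The first
step of our upper bound is a greedy argument in the style of Kleitman and
Winston \cite{KleitmanW82}. The idea of gaining room by giving one color to two
non-adjacent vertices is familiar from Brooks-type theorems;
see~\cite{MolloyR02}.

\section{The $q$-coloring game}\label{s:game}

We write $[q]=\{1,\dots,q\}$, and $x\sim y$ if the vertices $x$ and $y$ are
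adjacent. The chromatic number of $G$ is denoted by $\chi(G)$.

In the $k$-width $q$-coloring game, Spoiler points at vertices of $G$ and
Duplicator colors them. Spoiler may erase colors, and he must do so as needed
to keep the number of colored vertices at most $k$. Duplicator loses when an
edge becomes monochromatic. Her winning strategies can be described as follows.
A \emph{$k$-strategy} on $G$ is a non-empty family $\cF$ of proper partial
$q$-colorings, each defined on at most $k$ vertices, such that
\begin{itemize}
\item every restriction of a member of $\cF$ is in $\cF$;
\item if $f\in\cF$ and $|\dom f|<k$, then for every vertex $v$ some extension
of $f$ in $\cF$ is defined on~$v$.
\end{itemize}

\begin{proposition}[Kolaitis and Vardi \cite{KolaitisV95,KolaitisV00}]
\label{prop:game}
Let $\chi(G)>q$. Then $W_q(G)>k$ if and only if there is a $k$-strategy on~$G$.
\end{proposition}

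The first part of the next lemma is the observation of \cite{AtseriasDV13} that
underlies~\eqref{eq:old}.

\begin{lemma}\label{lem:swap}
Let $G$ have vertex set $V$ of size $n$, let $\chi(G)>q$, and let $\cF$ be an
$(n-s)$-strategy on~$G$.
\begin{enumerate}
\item Every independent set of $G$ has at most $s$ vertices.
\item Let $f\in\cF$, and let $X,Y\subseteq\dom f$ be disjoint sets of size at
least $s$. Then there are adjacent vertices $x\in X$ and $y\in Y$, and a
coloring $g\in\cF$ that extends the restriction of $f$ to
$\dom f\setminus(X\cup Y)$, such that $g(x)=f(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf 1.} Suppose that $I$ is independent and $|I|>s$. Take a member of $\cF$
with domain $V\setminus I$. It extends properly to each single vertex of $I$,
and these extensions together color~$G$.

{\bf 2.} Erase the colors of $X$ from $f$ and extend the result to $f'\in\cF$
with domain $V\setminus X$. Erase the colors of $Y$ from $f'$ and extend the
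result to $g\in\cF$ with domain $V\setminus Y$. The total coloring
$g\cup f|_Y$ has a monochromatic edge. This coloring extends both $f'$ and $g$,
so the edge joins $X$ to~$Y$.
\end{proof}

\section{A lower bound for $W_q(n)$}\label{s:lower}

We use the following inequality. The norm
$\|F\|_2=(\E F^2)^{1/2}$ refers to the uniform distribution on the domain
of~$F$.

\begin{proposition}[{Carlen, Lieb, and Loss \cite[Theorem 1.1]{CarlenLL06}}]
\label{prop:cll}
If $F_1,\dots,F_r$ are non-negative functions on $[r]$ and $\pi$ is a uniformly
random permutation of $[r]$, then
$\E\prod_{u=1}^rF_u(\pi(u))\le\prod_{u=1}^r\|F_u\|_2$.
\end{proposition}

It follows that, for non-negative functions $F_u$ on $[r]^b$ and independent
uniformly random permutations $\pi_1,\dots,\pi_b$,
\begin{equation}\label{eq:cll}
\E\prod_{u=1}^rF_u\bigl(\pi_1(u),\dots,\pi_b(u)\bigr)\le\prod_{u=1}^r\|F_u\|_2 .
\end{equation}
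Indeed, applying the proposition to $\pi_b$ replaces each $F_u$ by its
quadratic mean over the last coordinate. This function has the same norm as
$F_u$, and we can use induction on~$b$.

The two sides of a bipartite graph will be called \emph{pigeons} and
\emph{holes}. The holes \emph{of} a pigeon are those adjacent to it.

\begin{lemma}\label{lem:holes}
Let $r$ be sufficiently large, let $m$ be a positive multiple of
$r^2(r!)^{r-1}$, and let $t=\lceil20m\ln r/r\rceil$. There is a bipartite graph
with $m$ pigeons and $m$ holes, the holes being colored by elements of $[r]^2$,
with the following properties.
\begin{enumerate}
\item[\rm(H1)] For every $i\in[r]$, each pigeon has exactly one hole whose
color has first coordinate~$i$.
\item[\rm(H2)] If two distinct pigeons share a hole, then its color is the only
one that appears among the holes of both.
\item[\rm(H3)] Every set of $t$ pigeons has more than $m-t$ neighbors.
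\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{type} is a function $\phi:[r]\to[r]$. A \emph{sunflower with core
$(i,c)$} is a sequence of types $\phi_1,\dots,\phi_r$ such that $\phi_u(i)=c$
for all $u$, and $u\mapsto\phi_u(i')$ is a permutation for every $i'\ne i$.
There are $(r!)^{r-1}$ sunflowers with a given core. Distribute the holes
evenly among all sunflowers, and color each hole by the core of its sunflower.
If $\phi(i)=c$, then by symmetry exactly $m/r^r$ holes of color $(i,c)$ have
$\phi$ in their sunflower. Create $m/r^r$ pigeons of each type. Independently
for every $\phi$ and $i$, put a uniformly random perfect matching between the
pigeons of type $\phi$ and those holes of color $(i,\phi(i))$ whose sunflower
contains~$\phi$.

Property (H1) is clear. Two pigeons sharing a hole have types at different
places of its sunflower. These types agree in only one coordinate, which
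gives~(H2).

For (H3), fix a set $X$ of $t$ pigeons and put $\gamma=t/m$. Let $\xi(\phi)$ be
the fraction of pigeons of type $\phi$ that lie in $X$, and let $\gamma_{i,c}$
be the average of $\xi$ over the types with $\phi(i)=c$. Call the color $(i,c)$
\emph{poor} if $\gamma_{i,c}<\gamma/2$, and \emph{rich} otherwise.

We count the poor colors as in the entropy proof of Chang's inequality
\cite{ImpagliazzoMR14}. The distribution $\xi(\phi)/(\gamma r^r)$ on the types
has entropy at least $r\ln r-\ln(1/\gamma)$. Its $i$-th marginal has entropy
$\ln r-\frac1r\sum_c\psi(\gamma_{i,c}/\gamma)$, where
$\psi(z)=z\ln z-z+1\ge0$. By subadditivity of entropy,
$$
\sum_{i,c}\psi(\gamma_{i,c}/\gamma)\le r\ln(1/\gamma)\le r\ln r .
$$
Since $\psi(z)>1/7$ for $z\le1/2$, at most $7r\ln r$ colors are poor. They
account for at most $7m\ln r/r\le t/2$ holes.

Give a hole $y$ with sunflower $\phi_1,\dots,\phi_r$ the weight
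$w(y)=\prod_u(1-\xi(\phi_u))$. We apply \eqref{eq:cll} with $b=r-1$ and use
$(1-\xi)^2\le1-\xi$. The average weight of the holes of a rich color is then at
most
$$
(1-\gamma/2)^{r/2}\le e^{-\gamma r/4}\le r^{-5}.
$$

In the matching for $\phi$ and $i$, any $k$ specified holes all avoid $X$ with
probability at most $(1-\xi(\phi))^k$. As the matchings are independent, a set
$Y$ of holes has no neighbor in $X$ with probability at most
$\prod_{y\in Y}w(y)$. If $X$ violates (H3), this happens for some set $Y$ of
$t'=\lceil t/2\rceil$ holes of rich colors. The probability of that is at most
$$
\frac{(mr^{-5})^{t'}}{t'!}\le\Bigl(\frac{2e}{\gamma r^5}\Bigr)^{t'}
\le r^{-4t'}\le r^{-2t}.
$$
There are at most $(e/\gamma)^t\le r^t$ choices of $X$. Thus (H3) holds with
positive probability.
\end{proof}

The next lemma adapts the argument of \cite{FeldmanFP88,Haxell01}. We regard a
matching as a partial injection from pigeons to holes.

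\begin{lemma}\label{lem:match}
Suppose that a bipartite graph with $m$ pigeons and $m$ holes satisfies
{\rm(H3)}, and that $m>8t$. Then there are a set $P$ of pigeons, a set $H$ of
holes with $|H|<|P|$, and a non-empty family $\mathcal M$ of matchings from $P$
to $H$ with the following properties. The family is closed under restrictions,
and each member with fewer than $m-8t$ edges extends within $\mathcal M$ to any
given pigeon of~$P$.
\end{lemma}

\begin{proof}
Delete any $t$ holes. Let $N(X)$ denote the neighborhood of $X$ in the current
graph. Choose a largest set $X$ of pigeons with $|X|\le3t$ and
$|N(X)|\le2|X|$. If $|X|\ge t$, then (H3) gives $|N(X)|>m-2t>6t$, which is
impossible. So $|X|<t$. Delete $X$ and $N(X)$, and let $P$ and $H$ be the
remaining pigeons and holes. Then $|P|>m-t\ge|H|\ge m-3t$. In the new graph,
$|N(Y)|\ge2|Y|$ for all $Y\subseteq P$ with $|Y|\le2t$, by the maximality of
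$X$. By (H3), $|N(Y)|>m-4t$ whenever $|Y|\ge t$.

For a matching $\mu$ and $Y\subseteq P$, define
$$
\delta_\mu(Y)=|N(Y)\setminus\im\mu|-2|Y|+|Y\cap\dom\mu| .
$$
This is a submodular function of $Y$. Let $\mathcal M$ consist of the matchings
$\mu$ such that $\delta_\mu(Y)\ge0$ whenever $|Y|\le2t$. It contains the empty
matching. It is closed under restrictions, because removing an edge from $\mu$
does not decrease any value of~$\delta_\mu$.

Let $\mu\in\mathcal M$ have fewer than $m-8t$ edges, and let $x\in P$ be
unmatched. Call $Y$ \emph{tight} if $|Y|\le2t$ and $\delta_\mu(Y)=0$. If
$t\le|Y|\le2t$, then $\delta_\mu(Y)>(m-4t)-(m-8t)-4t=0$. So tight sets have
fewer than $t$ elements, and by submodularity the union of two tight sets is
tight. Let $Z$ be the union of all tight sets not containing $x$. From
$\delta_\mu(Z)=0$ and $\delta_\mu(Z\cup\{x\})\ge0$ we see that $x$ has a hole
$y\notin N(Z)\cup\im\mu$. Adding the edge $xy$ to $\mu$ decreases
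$\delta_\mu(Y)$ only if $x\notin Y$ and $y\in N(Y)$, and then by one. No such
$Y$ is tight, so the new matching belongs to~$\mathcal M$.
\end{proof}

\begin{theorem}\label{thm:lower}
If $q$ is sufficiently large and $n$ is sufficiently large in terms of $q$,
then $W_q(n)\ge(1-100\ln q/\sqrt q)\,n$.
\end{theorem}

\begin{proof}
Let $r=\lfloor\sqrt q\rfloor$ and identify $[r]^2$ with a subset of $[q]$. Let
$m$ be the largest multiple of $r^2(r!)^{r-1}$ not exceeding $n-q$. Apply
Lemmas \ref{lem:holes} and \ref{lem:match}. The graph $G$ consists of $P$, a
clique $z_1,\dots,z_q$, and enough isolated vertices to make $n$ vertices in
all. Two pigeons are adjacent if they share a hole in $H$. A pigeon is adjacent
to $z_c$ unless it has a hole of color $c$ in~$H$.

Suppose that each $z_c$ has color $c$. By (H1), the colors available to a
pigeon correspond bijectively to its holes in $H$. Two pigeons that choose the
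same hole are adjacent and equally colored. Conversely, if two adjacent pigeons
are equally colored, then by (H2) both have chosen their common hole. Thus
proper partial colorings of $P$ correspond to matchings.

Since $|P|>|H|$, we have $\chi(G)>q$. On the other hand, let Duplicator give
$z_c$ the color $c$, give the isolated vertices color 1, and color the pigeons
according to $\mathcal M$. This is an $(m-8t)$-strategy. Hence
$$
W_q(G)>m-8t\ge\Bigl(1-\frac{80\ln q}{\sqrt q-1}\Bigr)n-C_q,
$$
where $C_q$ depends only on $q$. The theorem follows.
\end{proof}

\section{An upper bound for $W_q(n)$}\label{s:upper}

\begin{theorem}\label{thm:upper}
If $q$ is sufficiently large and $n\ge q^2$, then
$$
W_q(n)\le n-\Bigl\lfloor\frac{n}{\lceil\log_2q\rceil^7\sqrt q}\Bigr\rfloor .
$$
\end{theorem}

Together with Theorem \ref{thm:lower}, this implies Theorem \ref{thm:main}. We
use the parameters
\begin{gather*}
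\lambda=\lceil\log_2q\rceil,\qquad
s=\Bigl\lfloor\frac n{\lambda^7\sqrt q}\Bigr\rfloor,\qquad
m=\Bigl\lfloor\frac n{5\lambda}\Bigr\rfloor,\qquad d=\lambda\sqrt q,\\
h=3\lambda,\quad j=2h+2,\quad K=4hjs,\quad M=4hjK+js,\quad a=8jM,\quad
\rho=\frac am .
\end{gather*}
Asymptotic notation in this section refers to $q\to\infty$ and is uniform over
all graphs with $n\ge q^2$ vertices. We have
\begin{equation}\label{eq:par}
q=o(s),\qquad \frac sm=O\Bigl(\frac1{\lambda^6\sqrt q}\Bigr),\qquad
a=\Theta(\lambda^5s),\qquad \rho=O\Bigl(\frac1{\lambda\sqrt q}\Bigr).
\end{equation}

Suppose that the theorem fails. By Proposition \ref{prop:game}, there are a
graph $G$ on an $n$-element vertex set $V$ with $\chi(G)>q$ and an
$(n-s)$-strategy $\cF$ on $G$. We will reach a contradiction by constructing a
proper $q$-coloring of~$G$.

\paragraph{Lists.}

We first fix the colors of some vertices so that no further answer of
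Duplicator interferes with too many others.

\begin{lemma}\label{lem:lists}
There are $p\in\cF$, lists $L(v)\subseteq[q]$ for $v\notin\dom p$, an integer
$\ell\le q$, and a set $S\subseteq V\setminus\dom p$ of size at least
$n/(2\lambda+2)$, with the following properties.
\begin{enumerate}
\item[\rm(L1)] If $g\in\cF$ extends $p$, then $g(v)\in L(v)$ for all
$v\in\dom g\setminus\dom p$.
\item[\rm(L2)] $\ell\le|L(v)|<2\ell$ for all $v\in S$.
\item[\rm(L3)] If $v\notin\dom p$ and $c\in L(v)$, then the set
$$\Gamma(v,c)=\{x\in S: x\sim v,\ c\in L(x)\}$$
has at most $4\lambda\ell$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
For $p\in\cF$ with $|\dom p|<n-s$ and $v\notin\dom p$, let $L_p(v)$ be the set
of colors $c$ such that $p\cup\{v\mapsto c\}\in\cF$. These lists are non-empty,
and they can only shrink when $p$ is extended. The potential
$\Phi(p)=\sum_{v\notin\dom p}\ln|L_p(v)|$ lies between $0$ and $\lambda n$.

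Start with the empty coloring $p$. As long as there are $v\notin\dom p$ and
$c\in L_p(v)$ with
$$
\sum_{x\notin\dom p,\ x\sim v,\ c\in L_p(x)}\frac1{|L_p(x)|}>2\lambda,
$$
extend $p$ by $v\mapsto c$. Every $x$ in the sum loses $c$ from its list, so
$\Phi$ drops by more than $2\lambda$. The process therefore stops after fewer
than $n/2$ steps.

Put $L=L_p$ for the final $p$. Then (L1) holds because $\cF$ is closed under
restrictions. The list sizes fall into at most $\lambda+1$ ranges
$[\ell,2\ell)$, where $\ell$ is a power of two. Let $S$ be the set of vertices
in the most populated range. The stopping condition gives
$|\Gamma(v,c)|/(2\ell)\le2\lambda$, which is~(L3).
\end{proof}

A pair $(v,c)$ with $v\notin\dom p$ and $c\in L(v)$ will be called an
\emph{option}. Fix a set $U\subseteq S$ of size $s$, and a coloring $f\in\cF$
that extends $p$ and has domain $V\setminus U$.

Subsets of $\dom f$ are \emph{separated} if no color of $f$ appears on two of
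them. Every $Z\subseteq\dom f$ can be split into any number $r$ of separated
parts, each of size at least $|Z|/r-s$. To see this, add the color classes of
$Z$ one by one to a currently smallest part; each class has at most $s$
vertices by Lemma \ref{lem:swap}.1. In particular, we can fix two separated sets
$$
S_1,S_2\subseteq S\setminus U,\qquad|S_1|=|S_2|=m .
$$

\paragraph{Arcs and forks.}

Let $\beta(x,c)$ be the set of neighbors of $x$ that have color $c$ under $f$.
Suppose that one of $x,y$ lies in $S_1$ and the other in $S_2$. We write
$x\arc y$, and call this an \emph{arc} with \emph{tail} $x$ and \emph{head}
$y$, if
$$
f(y)\in L(x)\quad\text{and}\quad\beta(x,f(y))=\{y\}.
$$
In this case $x$ can take the color of $y$ once $y$ has given it up. Note that
distinct arcs with the same tail have heads of distinct colors. We say that $x$
is \emph{crowded by} a set $Y$ if some $c\in L(x)$ satisfies
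$|\beta(x,c)|\ge2$ and $\beta(x,c)\subseteq Y$.

\begin{lemma}\label{lem:arcs}
Let $X$ and $Y$ have size at least $s$, one of them being contained in $S_1$
and the other in $S_2$. Then $\emptyset\ne\beta(x,c)\subseteq Y$ for some
$x\in X$ and $c\in L(x)$. In particular, if no vertex of $X$ is crowded by $Y$,
then there is an arc from $X$ to~$Y$.
\end{lemma}

\begin{proof}
Take $x$, $y$, and $g$ from Lemma \ref{lem:swap}.2, and let $c=g(x)=f(y)$.
Since $g$ extends $p$, we have $c\in L(x)$. Since $g$ is proper, we have
$y\in\beta(x,c)\subseteq X\cup Y$. Finally, $X$ has no vertex of color $c$
under $f$, because $X$ and $Y$ are separated.
\end{proof}

It follows that the lists are long. Take $X\subseteq S_1$ of size $s$, and pick
one vertex from each non-empty $\beta(x,c)$ with $x\in X$ and $c\in L(x)$. By
Lemma \ref{lem:arcs}, fewer than $s$ vertices of $S_2$ remain unpicked. Hence
$m<2\ell s+s$ and
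\begin{equation}\label{eq:ell}
\ell\ge m/(3s).
\end{equation}

A \emph{fork at $y$} is a pair $(u,w)$ of distinct non-adjacent vertices with
$u\arc y$ and $w\arc y$.

\begin{lemma}\label{lem:forks}
Let $X_1,X_2\subseteq S_1$ be disjoint sets of size $2s$, and suppose that each
vertex of $X_2$ has at most $d$ neighbors in $X_1$. Then all but at most $32ds$
vertices of $S_2$ have a fork in $X_1\times X_2$.
\end{lemma}

\begin{proof}
Split the vertices of $S_2$ without such a fork into two sets. The set $Y_1$
consists of those that receive no arc from $X_1$, and for them we put $z(y)=y$.
The set $Y_2$ consists of the others, and for each of them we choose
$z(y)\in X_1$ with $z(y)\arc y$. The map $z$ is injective on each color class
of $f$. In particular, its fibers have at most $q$ elements.

Suppose that $|Y_i|\ge16ds$ for some $i\in\{1,2\}$. Form a random set $Z$ by
taking each element of $z(Y_i)$ independently with probability $\theta=1/(8d)$,
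and let $Y=\{y\in Y_i:z(y)\in Z\}$. Obtain $X$ from $X_i$ by deleting the
vertices crowded by $Y$ and, if $i=2$, also those having a neighbor in $Z$.
There is no arc from $X$ to $Y$. For $i=1$ this is the definition of $Y_1$. For
$i=2$, an arc $x\arc y$ would make $(z(y),x)$ a fork at $y$. By Lemma
\ref{lem:arcs}, we always have $|X|<s$ or $|Y|<s$.

Two distinct vertices of the same color both lie in $Y$ with probability at
most $\theta^2$. So a vertex of $X_i$ is deleted with probability at most
$q\theta^2+d\theta\le1/4$, and Markov's inequality gives $\Pr[|X|<s]\le1/2$.
The variable $|Y|$ has mean $\mu=\theta|Y_i|\ge2s$ and variance at most $q\mu$.
Chebyshev's inequality gives $\Pr[|Y|<s]\le4q/\mu\le2q/s<1/2$. The two
probabilities add up to less than 1, a contradiction.
\end{proof}

\paragraph{Two sparse sets.}

We will recolor vertices only inside two small sets $A\subseteq S_1$ and
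$B\subseteq S_2$. An arc with both ends in $A\cup B$ is called a \emph{move};
making the move $x\arc y$ means giving $x$ the color $f(y)$. For an option
$(v,c)$, let
$$
T(v,c)=\{y: f(y)=c\text{ and there is a move $x\arc y$ with }x\sim v\}.
$$
Thus $T(v,c)$ is the set of heads of the moves that are incompatible with
giving $v$ the color~$c$.

\begin{lemma}\label{lem:sparse}
The sets $A$ and $B$ can be chosen so that $|A|,|B|\ge a/2$ and the following
conditions hold.
\begin{enumerate}
\item[\rm(S1)] If $X\subseteq B$ and $Y\subseteq A$ have size at least $s$,
then there is a move from $X$ to~$Y$.
\item[\rm(S2)] If $X_1,X_2\subseteq A$ are disjoint sets of size $2s$, then
fewer than $\lambda s$ vertices of $B$ have no fork in $X_1\times X_2$.
\item[\rm(S3)] $|T(v,c)|\le h$ for every option $(v,c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S_1(c)=\{x\in S_1:c\in L(x)\}$. Call $c$ \emph{popular} if
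$|S_1(c)|\ge m\ell/(2q)$. By (L2), the sum of $|S_1(c)|$ over the popular
colors is at least $m\ell/2$. Put $\tau=2q\rho/\ell$. By \eqref{eq:par} and
\eqref{eq:ell}, every popular $c$ satisfies
$$
a/|S_1(c)|\le\tau\le6q\rho s/m<1 .
$$
Choose a popular color $c_0$ with probability proportional to $|S_1(c_0)|$, and
let $A$ be a uniformly random $a$-element subset of $S_1(c_0)$. Independently,
let $B$ be a uniformly random $a$-element subset of $S_2$.

Given $c_0$, any $i$ specified vertices all lie in $A$ with probability at most
$\tau^i$. The corresponding bound for $B$ is $\rho^i$. Moreover, for distinct
$x,x'\in S_1$,
\begin{equation}\label{eq:prob}
\Pr[x\in A]\le|L(x)|\cdot\frac a{m\ell/2}\le4\rho,\qquad
\Pr[x,x'\in A]\le4\rho\tau .
\end{equation}

We delete three kinds of vertices, all defined in terms of the initial sets $A$
and $B$. In each case the expected number deleted is $o(a)$.

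First, delete from $A$ the vertices with more than $d$ neighbors in $A$. By
(L3), the subgraph induced by $S_1(c_0)$ has maximum degree at most
$4\lambda\ell$. So the expected degree sum of the subgraph induced by $A$ is at
most $4\lambda\ell\tau a=8\lambda q\rho a=O(a\sqrt q)$. The expected number of
deleted vertices is therefore $O(a/\lambda)$.

Second, delete from $B$ the vertices crowded by $A$. By \eqref{eq:prob}, a
given vertex of $S_2$ is crowded by $A$ with probability at most
$2\ell\cdot4\rho\tau=16q\rho^2=O(\lambda^{-2})$. This event is independent
of~$B$.

Third, for every option with $|T(v,c)|>h$, delete all of $\Gamma(v,c)$ from
$A\cup B$. To estimate the effect, fix an option $(v,c)$. At most
$4\lambda\ell$ arcs have their tail in $\Gamma(v,c)$ and a head of color $c$,
since each tail has at most one such arc. If $|T(v,c)|>h$, then some $h$ of
these arcs have distinct heads and are all moves. Their tails are distinct too,
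and no tail has color $c$. So they have $2h$ distinct ends, of which $h$ lie in
$S_1$ and $h$ in $S_2$. Consequently,
$$
\Pr\bigl[|T(v,c)|>h\bigr]\le(4\lambda\ell\tau\rho)^h=(8\lambda q\rho^2)^h
\le2^{-h}\le q^{-3}.
$$
There are at most $nq$ options. The expected number of deleted vertices is at
most $nq\cdot q^{-3}\cdot4\lambda\ell\le4\lambda n/q=o(s)$.

With probability $1-o(1)$, then, both sets retain at least $a/2$ vertices. The
second deletion and Lemma \ref{lem:arcs} ensure (S1). The third makes every
oversized $T(v,c)$ empty, which ensures~(S3).

For (S2), condition on $A$ and consider disjoint $2s$-element sets $X_1,X_2$
that survive the first deletion. There are at most
$(ea/(2s))^{4s}=\lambda^{O(s)}$ such pairs, and they do not depend on $B$. For
each pair, Lemma \ref{lem:forks} gives at most $32ds$ vertices of $S_2$ without
a fork. Since $d\rho=O(1)$, the initial set $B$ contains $\lambda s$ of them
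with probability at most
$(32ed\rho/\lambda)^{\lambda s}\le2^{-\lambda s}$. By the union bound, (S2)
holds with probability $1-o(1)$.
\end{proof}

\paragraph{Chains.}

Fix $A$ and $B$ as in Lemma \ref{lem:sparse}. Using a fork vacates two places
at the cost of one eviction. This is not enough, because recoloring the evicted
vertex may spoil $h$ vacated places. We increase the gain by linking forks
together.

Split $A$ into $2j$ separated parts $A_1,\dots,A_j,A'_1,\dots,A'_j$, each of
size at least $2M-s\ge M+2s$. Split $B$ into $j$ separated parts
$B_1,\dots,B_j$, each of size at least $4M-s$. All $3j$ parts are separated
from one another. A \emph{chain of length $k$} consists of vertices
$$
v_i\in B_i,\qquad u_i\in A_i,\qquad w_i\in A'_i\qquad(1\le i\le k)
$$
such that $(u_i,w_i)$ is a fork at $v_i$ for all $i$, and $v_i\arc u_{i-1}$ for
$i\ge2$. The \emph{moves of the chain} are $u_i\arc v_i$, $w_i\arc v_i$, and
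$v_i\arc u_{i-1}$. We call $v_1$ the \emph{root} and $w_1,\dots,w_k$ the
\emph{leaves}. Each vertex of the chain other than the root is the tail of
exactly one of its moves, and no leaf is the head of one.

Two moves $x\arc y$ and $x'\arc y'$ \emph{clash} if $x\sim x'$ and
$f(y)=f(y')$. In this case $y'\in T(x,f(y))$.

\begin{lemma}\label{lem:chains}
There are $K$ vertex-disjoint chains of length $j$ such that no two of their
moves clash.
\end{lemma}

\begin{proof}
We first show by induction that there are $M-is$ disjoint chains of length $i$,
for $0\le i\le j$. Start with $M$ empty chains. Given $M-(i-1)s$ chains of
length $i-1$, we extend them one at a time for as long as at least $s$ remain
unextended. This is possible for the following reason. Fewer than $M$ vertices
have been used in each of $A_i$, $A'_i$, and $B_i$, so $A_i$ and $A'_i$ contain
$2s$ unused vertices each. By (S2), fewer than $\lambda s$ vertices of $B_i$
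lack a fork in $A_i\times A'_i$ made of unused vertices. If $i\ge2$, then by
(S1) fewer than $s$ vertices of $B_i$ have no arc to the vertex $u_{i-1}$ of
any unextended chain. As $|B_i|>M+\lambda s+s$, some unused vertex of $B_i$ can
serve as~$v_i$.

We obtain $M-js=4hjK$ disjoint chains of length $j$. Within one chain, two
moves have equally colored heads only if they are $u_i\arc v_i$ and
$w_i\arc v_i$. These do not clash, by the definition of a fork. By (S3), a move
clashes with moves of at most $h$ chains. So each chain has a clash with fewer
than $3hj$ others, and we can select $K$ chains greedily.
\end{proof}

\paragraph{Completing the coloring.}

From now on, chains, roots, and leaves are those given by Lemma
\ref{lem:chains}. The chains use $jK$ vertices of $B$, and $|B|\ge4jM$. So we
can choose a set $R\subseteq B$ of $2s$ vertices lying on no chain. Erase the
colors of $R$ from $f$ and extend the result to $g\in\cF$ with domain
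$V\setminus R$. We may extend $g$ within $\cF$ to $s$ further vertices. It will
always agree with $f$ outside $U\cup R$. By (L1), $(z,g(z))$ is an option
whenever $z\in U\cup R$ is colored by~$g$.

We now run a procedure that tries to move the roots and the vertices of $R$
into the places of the leaves. At any time, a chain is \emph{live} or
\emph{dead}, and a leaf is \emph{fresh} or \emph{spent}. Some vertices are
\emph{guests}, and a guest is either \emph{waiting} or \emph{seated} at a leaf
of a live chain. Initially all chains are live and all leaves are fresh. The
guests are the $K$ roots and the vertices of $R$, and all are waiting. We use
two operations.
\begin{itemize}
\item To \emph{kill} a live chain, declare it dead and its leaves spent. Its
root ceases to be a guest, and all other guests seated at its leaves become
waiting.
\item To \emph{clear} a vertex $z\in U\cup R$ colored by $g$, kill every live
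chain that meets $T(z,g(z))$.
\end{itemize}
The procedure begins by clearing all vertices of $U$. Then, as long as there is
a waiting guest $x$, it does the following.

\smallskip
\emph{Case 1: $x\arc w$ for some fresh leaf $w$.} Seat $x$ at $w$. Declare $w$
and all leaves in $T(x,f(w))$ spent.

\smallskip
\emph{Case 2: there is no such leaf.} We say that $x$ \emph{quits}, and it
ceases to be a guest. If $x$ is a root, kill its chain. If $x\in R$, extend $g$
within $\cF$ to $x$ and clear~$x$.

\begin{claim}\label{cl:stop}
Fewer than $s$ guests quit, all required extensions of $g$ exist, and the
procedure terminates.
\end{claim}

\begin{proof}
Consider any moment at which at most $s$ guests have quit. All extensions of
$g$ needed so far exist. By (S3), clearing a vertex kills at most $h$ chains,
so at most $2hs$ chains are dead. A leaf receives a guest at most once, and
hence each kill unseats at most $j$ guests. Case 1 has therefore occurred at
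most $K+2s+2hjs$ times. Each occurrence spends at most $h+1=j/2$ leaves. The
number of spent leaves is thus at most
$$
2hjs+\tfrac j2\,(K+2s+2hjs)=\tfrac12jK+(hj^2+2hj+j)s .
$$
There are $jK$ leaves in total, and $\frac12jK=2hj^2s$. So at least
$(hj^2-2hj-j)s\ge s$ leaves are fresh.

A spent leaf never becomes fresh again. Hence no vertex that has quit has an
arc to a leaf that is fresh now. The former lie in $B$ and the latter in $A$.
By (S1), the number of vertices that have quit cannot reach $s$. The bound on
the occurrences of Case 1 therefore holds throughout, and the procedure stops.
\end{proof}

When the procedure stops, all guests are seated. Define a coloring of $V$ as
follows. Make all moves of the live chains. For each guest $x$ seated at a leaf
$w$, make the move $x\arc w$. Every vertex of a live chain, and every vertex of
$R$ that has not quit, is the tail of exactly one of these moves. Color all
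remaining vertices according to~$g$.

\begin{claim}\label{cl:proper}
This coloring is proper.
\end{claim}

\begin{proof}
An edge with both ends colored by $g$ is not monochromatic, since $g\in\cF$.

A monochromatic edge between two moved vertices would mean that their moves
clash. Two moves of chains do not clash, by Lemma \ref{lem:chains}. The move of
a guest has its head in some $A'_i$, while a move of a chain has its head in
some $A_i$ or $B_i$. These sets are separated, so such moves do not clash
either. Now let $x$ be seated at $w$, and let $x'$ be seated later at $w'$. The
leaf $w'$ was still fresh after $x$ was seated. So $w'\notin T(x,f(w))$, and
there is no clash.

It remains to consider a vertex $x$ that has made a move $x\arc y$, and a
neighbor $z$ of $x$ that is colored by $g$. Note that $y$ lies on a live chain
and $z$ does not. Suppose that $g(z)=f(y)$. If $z\notin U\cup R$, then
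$f(z)=g(z)$, and so $z\in\beta(x,f(y))=\{y\}$, which is impossible. If
$z\in U\cup R$, then $z$ has been cleared. Since $y\in T(z,g(z))$, the chain
containing $y$ is dead, which is again impossible.
\end{proof}

Claim \ref{cl:proper} contradicts $\chi(G)>q$. This proves
Theorem~\ref{thm:upper}.

\section{Binary templates}\label{s:binary}

A finite relational structure $\mathbf B$ is \emph{binary} if its relations
have arity at most two. For a structure with no homomorphism to $\mathbf B$,
strategies and width are defined as in Section \ref{s:game}, with partial
homomorphisms to $\mathbf B$ in place of proper partial colorings. Let
$W_{\mathbf B}(n)$ be the maximum width of such a structure with $n$ elements,
or $0$ if there is none.

\begin{theorem}\label{thm:binary}
\mbox{}
\begin{enumerate}
\item Every binary $\mathbf B$ with $q$ elements satisfies
$W_{\mathbf B}(n)\le n-\lfloor n/(q+2)\rfloor$.
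\item For every sufficiently large $q$, there is a binary $\mathbf B$ with $q$
elements such that $W_{\mathbf B}(n)\ge(1-200\ln q/q)\,n$ for all sufficiently
large~$n$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf 1.} Let $s=\lfloor n/(q+2)\rfloor$, and let $\cF$ be an $(n-s)$-strategy
on a structure with universe $V$ of size $n$. We construct a homomorphism to
$\mathbf B$. Take $X\subseteq V$ of size $s$ and $f\in\cF$ with domain
$V\setminus X$. Consider $x\in X$ and an element $c$ of $\mathbf B$. If
$f\cup\{x\mapsto c\}$ violates a constraint between $x$ and some element of
$V\setminus X$, choose one such element as the \emph{witness} for $(x,c)$.
There are at most $qs$ witnesses, so some set $Y\subseteq V\setminus X$ of size
$s$ contains none of them. Erase $Y$ from $f$ and extend the result to
$g\in\cF$ with domain $V\setminus Y$. As $g$ agrees with $f$ on all witnesses,
no pair $(x,g(x))$ with $x\in X$ has a witness. Hence $g\cup f|_Y$ is a
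homomorphism.

{\bf 2.} Let $\mathbf B$ have universe $[q]$ and the relations
$[q]\setminus\{i\}$ and $[q]^2\setminus\{(i,i')\}$ for all $i,i'\in[q]$. Apply
Lemmas \ref{lem:holes} and \ref{lem:match} with $r=q$ and the largest
admissible $m\le n$. By (H1), we can let the value $i$ of a pigeon stand for
its hole whose color has first coordinate $i$. Define a structure on $P$ in
which unary constraints exclude the holes outside $H$, and binary constraints
forbid two pigeons to choose the same hole. Add unconstrained elements to reach
size $n$. Partial homomorphisms on $P$ correspond to matchings from $P$ to $H$.
So there is no homomorphism to $\mathbf B$, while $\mathcal M$ provides an
$(m-8t)$-strategy. Finally, $m-8t\ge(1-160\ln q/q)\,n-C_q$, where $C_q$ depends
only on~$q$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AtseriasD22}
A.~Atserias and V.~Dalmau.
\newblock Promise constraint satisfaction and width.
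\newblock In {\em Proc.\ SODA}, 2022. arXiv:2107.05886.

\bibitem{AtseriasDV13}
A.~Atserias, A.~Dawar, and O.~Verbitsky.
\newblock On the dynamic width of the 3-colorability problem.
\newblock arXiv:1312.5937, 2013.

\bibitem{BeameCMM05}
P.~Beame, J.~Culberson, D.~Mitchell, and C.~Moore.
\newblock The resolution complexity of random graph $k$-colorability.
\newblock {\em Discrete Appl. Math.}, 153:25--47, 2005.

\bibitem{BeckI13}
C.~Beck and R.~Impagliazzo.
\newblock Strong ETH holds for regular resolution.
\newblock In {\em Proc.\ STOC}, pages 487--494, 2013.

\bibitem{BonacinaT16}
I.~Bonacina and N.~Talebanfard.
\newblock Improving resolution width lower bounds for $k$-CNFs with
applications to the Strong Exponential Time Hypothesis.
\newblock {\em Inf. Process. Lett.}, 116(2):120--124, 2016.

\bibitem{CarlenLL06}
E.~Carlen, E.~H. Lieb, and M.~Loss.
\newblock An inequality of Hadamard type for permanents.
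\newblock {\em Methods Appl. Anal.}, 13(1), 2006. arXiv:math/0508096.

\bibitem{CiardoZ24}
L.~Ciardo and S.~\v{Z}ivn\'y.
\newblock The periodic structure of local consistency.
\newblock arXiv:2406.19685, 2024.

\bibitem{FederV98}
T.~Feder and M.~Y. Vardi.
\newblock The computational structure of monotone monadic SNP and constraint
satisfaction: A study through Datalog and group theory.
\newblock {\em SIAM J. Comput.}, 28(1):57--104, 1998.

\bibitem{FeldmanFP88}
P.~Feldman, J.~Friedman, and N.~Pippenger.
\newblock Wide-sense nonblocking networks.
\newblock {\em SIAM J. Discrete Math.}, 1(2):158--173, 1988.

\bibitem{Haxell01}
P.~E. Haxell.
\newblock Tree embeddings.
\newblock {\em J. Graph Theory}, 36(3):121--130, 2001.

\bibitem{ImpagliazzoMR14}
R.~Impagliazzo, C.~Moore, and A.~Russell.
\newblock An entropic proof of Chang's inequality.
\newblock {\em SIAM J. Discrete Math.}, 28(1):173--176, 2014.

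\bibitem{KleitmanW82}
D.~J. Kleitman and K.~J. Winston.
\newblock On the number of graphs without 4-cycles.
\newblock {\em Discrete Math.}, 41:167--172, 1982.

\bibitem{KolaitisV95}
P.~G. Kolaitis and M.~Y. Vardi.
\newblock On the expressive power of Datalog: Tools and a case study.
\newblock {\em J. Comput. Syst. Sci.}, 51(1):110--134, 1995.

\bibitem{KolaitisV00}
P.~G. Kolaitis and M.~Y. Vardi.
\newblock A game-theoretic approach to constraint satisfaction.
\newblock In {\em Proc.\ AAAI}, pages 175--181, 2000.

\bibitem{LauriaN17}
M.~Lauria and J.~Nordstr\"om.
\newblock Graph colouring is hard for algorithms based on Hilbert's
Nullstellensatz and Gr\"obner bases.
\newblock In {\em Proc.\ CCC}, 2017. Full version: arXiv:2306.00125.

\bibitem{MolloyR02}
M.~Molloy and B.~Reed.
\newblock {\em Graph Colouring and the Probabilistic Method}.
\newblock Springer, 2002.

\end{thebibliography}

\end{document}
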